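\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\IR{\mathbb{R}}
\def\IC{\mathbb{C}}
\def\calK{\mathcal{K}}
\def\calQ{\mathcal{Q}}
\def\calV{\mathcal{V}}
\def\calW{\mathcal{W}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\calZ{\mathcal{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Harmonic Ritz vectors of Hermitian matrices\\ with a non-real shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The harmonic Rayleigh--Ritz procedure for a Hermitian matrix is customarily
used with a real shift. We show that a non-real shift removes the need for
any separation of the harmonic Ritz values. For every simple eigenvalue and
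every trial subspace, some harmonic Ritz vector satisfies a Saad type bound
whose constant depends only on the spectrum and the shift. One shift serves
all simple eigenvalues at once, with a constant equal to twice the spectral
spread divided by the gap. In the worst case, this is optimal up to an
absolute factor among deterministic procedures that use the same matrix
products. By contrast, a real shift that is not an eigenvalue can serve at
most two simple eigenvalues. The bound extends to invariant subspaces of
consecutive eigenvalues and to commuting preconditioners.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $A$ be an $n$-by-$n$ Hermitian matrix with spectrum $\Lambda(A)$, and let
$\calK\subseteq\IC^n$ be a subspace of dimension $s\geq1$. Given a shift
$\sigma\notin\Lambda(A)$, the harmonic Rayleigh--Ritz
procedure~\cite{Morgan,StewartBook} approximates eigenpairs $(\lambda,x)$ of
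$A$ by the harmonic Ritz pairs $(\theta,v)$, defined by
\begin{equation}\label{eq:pg}
Av-\theta v\perp S\calK,\qquad 0\neq v\in\calK,\qquad S=A-\sigma I .
\end{equation}
If the columns of $K$ form a basis of $\calK$, then $v=Kc$ and
$\theta=\xi+\sigma$, where
\begin{equation}\label{eq:hrr}
Gc=\xi Bc,\qquad G=(SK)^*SK,\qquad B=(SK)^*K .
\end{equation}

One would like some $v$ to be close to $x$ whenever $\calK$ is. For standard
Ritz vectors, the classical estimate of this kind is Saad's
bound~\cite[Theorem~4.6]{Saad}. Vecharynski obtained its harmonic counterpart.

\begin{theorem}[Vecharynski~\cite{Vech}]\label{thm:vech}
Let $(\lambda,x)$ be an eigenpair of $A$, and let $(\theta,v)$ be a harmonic
Ritz pair for a real shift $\sigma\notin\Lambda(A)$. Then
\begin{equation}\label{eq:vech}
\sin\angle(x,v)\leq\kappa(S)\sqrt{1+\frac{\gamma^2}{\delta^2}}\,
\sin\angle(x,\calK),\qquad
\delta=\min_{\theta_j}
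\left|\frac{\theta_j-\lambda}{(\lambda-\sigma)(\theta_j-\sigma)}\right| .
\end{equation}
Here $\kappa(S)=\|S\|\|S^{-1}\|$, the minimum is over the other harmonic Ritz
values, and $\gamma=\|P_\calQ S^{-1}(I-P_\calQ)\|$, where $P_\calQ$ is the
orthogonal projector onto $\calQ=S\calK$.
\end{theorem}

Two quantities can spoil~\eqref{eq:vech}. One is the condition number
$\kappa(S)$, which motivates the study of preconditioning in~\cite{Vech}. The
other is $\delta$, which depends on $\calK$ and can tend to zero together with
$\angle(x,\calK)$, even if $\lambda$ is simple.

The condition number can be made small without a preconditioner, by moving the
shift off the real axis. If $\Lambda(A)\subset[a,b]$ with $a<b$, then
\begin{equation}\label{eq:star}
\sigma_*=\frac{a+b}{2}+i\,\frac{b-a}{2}
\end{equation}
gives $\kappa(S)\leq\sqrt2$. However, this shift points at no particular
eigenvalue, and it makes~\eqref{eq:hrr} non-Hermitian. What does a non-real
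shift do to the harmonic Ritz vectors of a Hermitian matrix? We have not found
this question in the literature.

We show that it removes the dependence on $\delta$. If $\sigma\notin\IR$ and
$\lambda$ is simple, then some harmonic Ritz vector has an error of at most a
constant times $\sin\angle(x,\calK)$, and the constant is independent of
$\calK$ and of its dimension. For the shift~\eqref{eq:star}, the bound reads
\begin{equation}\label{eq:headline}
\sin\angle(x,v)\leq 2\,\frac{b-a}{g}\,\sin\angle(x,\calK),
\end{equation}
where $g$ is the distance from $\lambda$ to the rest of $\Lambda(A)$. Thus one
$s$-by-$s$ eigenvalue problem serves all simple eigenvalues, wherever they lie
in the spectrum.

The reason is geometric. The harmonic procedure is the Rayleigh--Ritz
procedure for $S^{-1}$. For a real shift, the eigenvalues of $S^{-1}$ lie on a
line, and only two of them are extreme points of its numerical range. For a
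non-real shift, they lie on a circle, and all of them are extreme points.

Section~\ref{sec:main} proves the main bound. Section~\ref{sec:sharp} shows
that real shifts admit no such bound for more than two simple eigenvalues, and
that no deterministic extraction from $K$ and $AK$ can avoid the factor
$(b-a)/g$ in the worst case. Section~\ref{sec:related} compares the result with
earlier work. Section~\ref{sec:mult} treats invariant subspaces of consecutive
eigenvalues and gives a residual bound that needs no gap.
Section~\ref{sec:tharm} treats preconditioners that commute with $A$.

All norms are Euclidean or spectral, $n\geq2$, and $\beta=|\im\sigma|$. The
angle between subspaces is defined by
\[
\sin\angle(\calX,\calY)=\max_{x\in\calX,\ \|x\|=1}\dist(x,\calY),
\]
and a vector is identified with its span. For $\dim\calX\leq\dim\calY$ this is
the largest principal angle, whereas~\cite{Vech} uses the smallest one. We
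often use that
\begin{equation}\label{eq:basic}
|x^*r|\leq\|x\|\,\|r\|\sin\angle(\calX,\calY)
\qquad\text{for } x\in\calX,\ r\perp\calY .
\end{equation}

\section{A bound for non-real shifts}\label{sec:main}

Let $\sigma\notin\IR$. Then $G$ is positive definite, and
$B=K^*AK-\bar\sigma K^*K$ is nonsingular because its imaginary part is
definite. Hence there are $s$ finite harmonic Ritz values, counted with
algebraic multiplicity, and none equals $\sigma$.

A \emph{harmonic Ritz subspace} is the image under $K$ of an invariant
subspace of $B^{-1}G$. A \emph{Ritz subspace} of a matrix $U$ with respect to
$\calQ$ is an invariant subspace of the compression $P_\calQ U|_\calQ$.

We work with the Cayley transform
\[
U=\zeta(A),\qquad
\zeta(t)=\frac{t-\bar\sigma}{t-\sigma}=1+\frac{\sigma-\bar\sigma}{t-\sigma}.
\]
The map $\zeta$ takes $\IR$ homeomorphically onto the unit circle without the
point $1$. Thus $U$ is unitary. For complex $t,t'\neq\sigma$,
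\begin{equation}\label{eq:chord}
|\zeta(t)-\zeta(t')|=\frac{2\beta\,|t-t'|}{|t-\sigma|\,|t'-\sigma|}.
\end{equation}
Our first two lemmas adapt the two steps in the proof of
Theorem~\ref{thm:vech}; see also~\cite[Theorem~3.1]{Wu}.

\begin{lemma}\label{lem:cayley}
Let $\sigma\notin\IR$ and $\calQ=S\calK$. The Ritz values of $U$ with respect
to $\calQ$ are $\zeta(\theta_1),\ldots,\zeta(\theta_s)$, where $\theta_j$ are
the harmonic Ritz values. A subspace $\calV\subseteq\calK$ is a harmonic Ritz
subspace if and only if $S\calV$ is a Ritz subspace of $U$.
\end{lemma}
\begin{proof}
In the basis $SK$ of $\calQ$, the compression of $S^{-1}$ has the matrix
$G^{-1}B$. Therefore the compression of $U$ has the matrix
$I+(\sigma-\bar\sigma)G^{-1}B$.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $N$ be a nonsingular matrix with $N\calX=\calX$, and let $N_\calX$ be its
restriction to $\calX$. Then, for any subspace $\calY$,
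\[
\sin\angle(\calX,N\calY)\leq\|N\|\,\|N_\calX^{-1}\|\sin\angle(\calX,\calY).
\]
\end{lemma}
\begin{proof}
For a unit $x\in\calX$, we have
$\dist(x,N\calY)\leq\|N\|\dist(N^{-1}x,\calY)$. The vector $N^{-1}x$ lies in
$\calX$ and has norm at most $\|N_\calX^{-1}\|$.
\end{proof}

The next lemma takes the place of Saad's bound. It resembles the $\sin2\theta$
theorem of Davis and Kahan~\cite{DK}, but it is an a priori statement, with no
residual in it.

\begin{lemma}\label{lem:unitary}
Let $U$ be unitary, and let $\calX$ be the invariant subspace associated with
all its eigenvalues on a closed arc of the unit circle, with
$0<m=\dim\calX<n$. Let $2h$ be the distance between these eigenvalues and the
remaining ones. Let $\calQ$ be a subspace and $\eta=\sin\angle(\calX,\calQ)$.
\begin{itemize}
\item[(a)] Every Ritz subspace $\calW$ with respect to $\calQ$ satisfies
$h\sin2\angle(\calX,\calW)\leq2\eta$.
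\item[(b)] If $\eta<h/2$, then there is an $m$-dimensional Ritz subspace
$\calW$ with $\angle(\calX,\calW)<\pi/4$. It satisfies
$\sin\angle(\calX,\calW)\leq\sqrt2\,\eta/h$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $h=\sin\omega$ with $0<\omega\leq\pi/2$. Shrink the arc until its
endpoints are eigenvalues, and multiply $U$ by a unimodular scalar so that the
arc is centered at~$1$. Then, for some $\alpha\in[\omega,\pi-\omega]$, the
eigenvalues $e^{it}$, $|t|\leq\pi$, satisfy $|t|\leq\alpha-\omega$ on $\calX$
and $|t|\geq\alpha+\omega$ on $\calX^\perp$. Hence, for unit vectors
$q\in\calX$ and $p\in\calX^\perp$,
\begin{equation}\label{eq:range}
\re q^*Uq\geq\cos(\alpha-\omega),\qquad \re p^*Up\leq\cos(\alpha+\omega).
\end{equation}

(a) Let $\psi=\angle(\calX,\calW)$. We may assume that $0<\psi<\pi/2$. Take a
unit $q\in\calX$ with $\dist(q,\calW)=\sin\psi$, so that
$P_\calX P_\calW q=q\cos^2\psi$. The unit vector $u=P_\calW q/\cos\psi$ then
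has the form $u=q\cos\psi+p\sin\psi$ with a unit $p\in\calX^\perp$, and
\[
(I-P_\calW)q=\sin\psi\,(q\sin\psi-p\cos\psi).
\]
Put $r=(I-P_\calW)Uu$. Since $P_\calQ Uu\in\calW$, we have $r\perp\calQ$. Both
$\calX$ and $\calX^\perp$ are invariant under $U$, so~\eqref{eq:basic} gives
\begin{equation}\label{eq:u1}
\sin^2\psi\cos\psi\,|q^*Uq-p^*Up|=|q^*r|\leq\eta\|r\|.
\end{equation}
For any real $z$, we have $r=(I-P_\calW)(U-zI)u$. The vector $(U-zI)q$ lies in
$\calX$, where $I-P_\calW$ has norm $\sin\psi$. Therefore
\begin{equation}\label{eq:u2}
\|r\|\leq\sin\psi\,\bigl(\|(U-zI)q\|+\|(U-zI)p\|\bigr).
\end{equation}

Define $\phi_1,\phi_2\in[0,\pi]$ by $\cos\phi_1=\re q^*Uq$ and
$\cos\phi_2=\re p^*Up$. By~\eqref{eq:range}, $\phi_2-\phi_1\geq2\omega$. The
two norms on the right of~\eqref{eq:u2} equal $|e^{i\phi_1}-z|$ and
$|e^{-i\phi_2}-z|$. Choose $z$ to be a real point of the segment joining
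$e^{i\phi_1}$ and $e^{-i\phi_2}$. Their sum is then
$2\sin\frac{\phi_1+\phi_2}{2}>0$. On the other hand,
\[
|q^*Uq-p^*Up|\geq\cos\phi_1-\cos\phi_2
=2\sin\tfrac{\phi_1+\phi_2}{2}\sin\tfrac{\phi_2-\phi_1}{2}
\geq2h\sin\tfrac{\phi_1+\phi_2}{2}.
\]
Thus~\eqref{eq:u1} and~\eqref{eq:u2} yield $h\sin\psi\cos\psi\leq\eta$.

(b) Put $\tau_0=\cos\alpha\cos\omega$ and $D=h\sin\alpha$, so that
$\cos(\alpha\mp\omega)=\tau_0\pm D$. We first show that no Ritz value lies on
the line $\re\tau=\tau_0$.

Suppose that $(\tau,u)$ is a Ritz pair with $\re\tau=\tau_0$ and $\|u\|=1$.
Let $r=(U-\tau I)u$, and split $u=u_1+u_2$ with $u_1\in\calX$ and
$u_2\in\calX^\perp$. Since $u^*r=0$,
\[
\mu:=\re u_1^*(U-\tau I)u_1=-\re u_2^*(U-\tau I)u_2 .
\]
By~\eqref{eq:range}, $\mu\geq D\|u_1\|^2$ and $\mu\geq D\|u_2\|^2$. Hence
$\mu\geq D/2$, so $u_1\neq0$ and $\mu^2\geq D^2\|u_1\|^2/2$. Also
$\mu\leq|u_1^*r|\leq\eta\|u_1\|\|r\|$ by~\eqref{eq:basic}. It follows that
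$D\leq\sqrt2\,\eta\|r\|$. Since $\sin\omega\leq\sin\alpha$,
\[
\|r\|^2=1-|\tau|^2\leq1-\tau_0^2
=\sin^2\alpha+\cos^2\alpha\sin^2\omega\leq2\sin^2\alpha .
\]
We obtain $h\leq2\eta$, a contradiction.

Next we deform $\calQ$. Let $\calZ=\calQ\cap\calX^\perp$, which is the
orthogonal complement of $P_\calQ\calX$ in $\calQ$, and set
\[
\calQ_t=\bigl(I-t(I-P_\calQ)\bigr)\calX\oplus\calZ,\qquad 0\leq t\leq1 .
\]
The sum is orthogonal, and its first term has dimension $m$ because $\eta<1$.
Thus $\calQ_t$ is a continuous path of subspaces from $\calX\oplus\calZ$ to
$\calQ$, and $\sin\angle(\calX,\calQ_t)\leq t\eta$.

Let $\calW_t$ be the spectral subspace of the compression of $U$ to $\calQ_t$
for the half-plane $\re\tau>\tau_0$. No Ritz value meets the boundary line, so
$\calW_t$ is continuous in $t$ and has constant dimension.
By~\eqref{eq:range}, $\calW_0=\calX$. By~(a), the angle
$\angle(\calX,\calW_t)$ never equals $\pi/4$, so it stays below $\pi/4$. Take
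$\calW=\calW_1$. The last claim follows from~(a), since
$\cos\angle(\calX,\calW)>1/\sqrt2$.
\end{proof}

These lemmas already give a bound that is independent of $\calK$. To obtain
sharp constants for a single vector, we also need some direct estimates.
Inequality~\eqref{eq:p3} starts from the device that Knyazev~\cite{Knyazev}
used for standard Ritz vectors.

\begin{lemma}\label{lem:pair}
Let $\sigma\notin\IR$. Let $(\theta,v)$ be a harmonic Ritz pair and
$(\lambda,x)$ an eigenpair, with $\|v\|=\|x\|=1$. Put $\rho=v^*Av$,
$\nu=\|Av-\rho v\|$ and $d=\|Av-\lambda v\|$. Then
\begin{align}
|\im\theta|&=\beta\nu^2/|\rho-\sigma|^2,\label{eq:p1}\\
\beta d^2&\leq|\lambda-\sigma|\,|\rho-\sigma|\,|\theta-\lambda|,\label{eq:p2}\\
\beta d\,|x^*v|&\leq\|S\|\,\|Sv\|\sin\angle(x,\calK).\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:pg}, the vector $r=S^*(A-\theta I)v$ is orthogonal to $\calK$.
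For any real $\mu$, the equality $v^*r=0$ can be written as
\[
(\theta-\mu)(\rho-\bar\sigma)=\|Av-\mu v\|^2+(\mu-\bar\sigma)(\rho-\mu).
\]
Taking $\mu=\rho$ gives $\theta=\rho+\nu^2/(\rho-\bar\sigma)$, and
hence~\eqref{eq:p1}. Taking $\mu=\lambda$, multiplying by $\lambda-\sigma$ and
comparing imaginary parts gives~\eqref{eq:p2}.

Since $\|Sv\|^2=\nu^2+|\rho-\sigma|^2$, we have
\[
\|Av-\theta v\|^2=\nu^2+|\theta-\rho|^2=\nu^2\|Sv\|^2/|\rho-\sigma|^2 .
\]
Thus, by~\eqref{eq:basic},
\[
|\lambda-\sigma|\,|\theta-\lambda|\,|x^*v|=|x^*r|
\leq\frac{\nu\,\|S\|\,\|Sv\|}{|\rho-\sigma|}\sin\angle(x,\calK).
\]
Together with~\eqref{eq:p2} and $\nu\leq d$, this proves~\eqref{eq:p3}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\lambda$ be a simple eigenvalue of a Hermitian matrix $A$, with
eigenvector $x$ and distance $g$ to the other eigenvalues. Let
$\sigma\notin\IR$, let $\calK$ be any nonzero subspace, and put
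\[
\eps=\sin\angle(x,\calK),\qquad
\Gamma=\frac{\|S\|}{\beta g}\min\bigl\{\|S\|,\ |\lambda-\sigma|+g\bigr\}.
\]
Then every harmonic Ritz vector $v$ satisfies
\begin{equation}\label{eq:every}
\tfrac12\sin2\angle(x,v)\leq\frac{\|S\|^2}{\beta g}\,\eps ,
\end{equation}
and at least one satisfies
\begin{equation}\label{eq:some}
\sin\angle(x,v)\leq2\Gamma\eps .
\end{equation}
If $2\Gamma\eps<1$, then at least one satisfies the stronger bound
\begin{equation}\label{eq:fine}
\sin\angle(x,v)\leq\frac{|\lambda-\sigma|\,\|S\|}{\beta g}\,
\frac{\eps}{\sqrt{1-2\Gamma^2\eps^2}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $x$ and $v$ be unit vectors. Then
$d=\|Av-\lambda v\|\geq g\sin\angle(x,v)$, so~\eqref{eq:every} follows
from~\eqref{eq:p3}.

Bound~\eqref{eq:some} is trivial if $2\Gamma\eps\geq1$. Otherwise it follows
from~\eqref{eq:fine}, whose right-hand side is at most $\sqrt2\,\Gamma\eps$.
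It remains to prove~\eqref{eq:fine}.

We apply Lemma~\ref{lem:unitary} to $U=\zeta(A)$, $\calQ=S\calK$ and the
one-point arc $\{\zeta(\lambda)\}$. By Lemma~\ref{lem:angle}
and~\eqref{eq:chord},
\[
\eta\leq\frac{\|S\|}{|\lambda-\sigma|}\,\eps,\qquad
\frac1h=\frac{|\lambda-\sigma|}{\beta}
\max_{\lambda_j\in\Lambda(A)\setminus\{\lambda\}}
\frac{|\lambda_j-\sigma|}{|\lambda_j-\lambda|}.
\]
The maximum is at most $\|S\|/g$, and also at most $1+|\lambda-\sigma|/g$.
Hence $\eta/h\leq\Gamma\eps<1/2$. By Lemmas~\ref{lem:cayley}
and~\ref{lem:unitary}(b), there is a harmonic Ritz vector $v$ for which
$\psi=\angle(x,Sv)$ satisfies $\sin\psi\leq\sqrt2\,\Gamma\eps$. Since
$\cos\psi=|\lambda-\sigma|\,|x^*v|/\|Sv\|$, inequality~\eqref{eq:p3} becomes
\[
\beta d\cos\psi\leq|\lambda-\sigma|\,\|S\|\,\eps ,
\]
which gives~\eqref{eq:fine}.
\end{proof}

Bound~\eqref{eq:every} says that, once $\calK$ is close to $x$, each harmonic
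Ritz vector is either nearly parallel or nearly orthogonal to $x$. The
eigenvector cannot be split between two of them. Identity~\eqref{eq:p1} shows
how the inaccurate vectors are kept apart from the accurate ones: a large
residual pushes the harmonic Ritz value away from the real axis.

The shift need not depend on $\lambda$.

\begin{corollary}\label{cor:star}
Let $\Lambda(A)\subset[a,b]$, and let $\sigma=\sigma_*$ be given
by~\eqref{eq:star}. Then, for every nonzero subspace $\calK$ and every simple
eigenpair $(\lambda,x)$, some harmonic Ritz vector
satisfies~\eqref{eq:headline}.
\end{corollary}
\begin{proof}
Here $\beta=(b-a)/2$ and $\|S\|^2\leq2\beta^2$, so $\Gamma\leq(b-a)/g$.
\end{proof}

A non-real shift requires no additional products with $A$. If $A$ and $K$ are
real, then $G$ and $B$ are assembled from the real matrices $K^*K$, $K^*AK$
and $(AK)^*AK$. The price is that the $s$-by-$s$ problem is complex and
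non-Hermitian.

\section{Sharpness of the bound}\label{sec:sharp}

We first show that the assumption $\sigma\notin\IR$ is needed. The argument is
the familiar construction of a spurious Ritz value
(see, e.g.,~\cite{StewartBook,Shao}), applied to $S^{-1}$.

\begin{proposition}\label{prop:real}
Let $\sigma\in\IR\setminus\Lambda(A)$. Let $(\lambda,x)$ be a simple eigenpair
such that $1/(\lambda-\sigma)$ is neither the largest nor the smallest
eigenvalue of $S^{-1}$. Then there are two-dimensional subspaces $\calK_t$
with $\angle(x,\calK_t)\to0$ as $t\to0$, for which the angles between $x$ and
the harmonic Ritz vectors are bounded away from zero.
\end{proposition}
\begin{proof}
Let $\|x\|=1$. The Hermitian matrix $E=S^{-1}-(\lambda-\sigma)^{-1}I$ is
nonsingular and indefinite on $x^\perp$. Choose a unit $w\perp x$ with
$w^*Ew=0$. The unit vector $f=Ew/\|Ew\|$ is orthogonal to $x$ and $w$. Let
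$\calQ_t$ have the orthonormal basis $x\cos t+f\sin t$, $w$, and put
$\calK_t=S^{-1}\calQ_t$. The compression of $E$ to $\calQ_t$ is
\[
\sin t\begin{pmatrix}f^*Ef\,\sin t&\|Ew\|\\ \|Ew\|&0\end{pmatrix}.
\]
Its eigenvectors tend in direction to $(1,\pm1)^T$. Hence the harmonic Ritz
vectors tend in direction to $S^{-1}(x\pm w)$, neither of which is parallel to
$x$.
\end{proof}

In particular, let $A$ have $n\geq3$ distinct eigenvalues, and let
$\sigma\notin\Lambda(A)$. Call an eigenvector $x$ \emph{safe} if
$\angle(x,\calK)\to0$ forces some harmonic Ritz vector to converge to $x$.
Then all eigenvectors are safe if and only if $\sigma$ is not real.

Next we check the constants. Take $A=\diag(0,1,-1)$, $\lambda=0$, and
$K=[k_1,k_2]$ with
\[
k_1=\bigl(\sqrt{1-\eps^2},\ \eps/\sqrt2,\ \eps/\sqrt2\bigr)^T,\qquad
k_2=(0,1,-1)^T/\sqrt2 .
\]
This is~\cite[Example~1]{Shao}, in which the standard Ritz vectors are
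$k_1\pm k_2$ for all $\eps>0$. For $\sigma=i\beta$,
\[
K^*S^*(A-\theta I)K=
\begin{pmatrix}
\eps^2-i\beta\theta&(i\beta-\theta)\eps\\
(i\beta-\theta)\eps&1-i\beta\theta
\end{pmatrix}.
\]
As $\eps\to0$, one harmonic Ritz vector tends to $k_2$. The other has
$\theta\to0$, and the second row gives $v=k_1-i\beta\eps(1+o(1))k_2$. Therefore
\[
\sin\angle(x,v)=\sqrt{1+\beta^2}\,\eps\,(1+o(1)).
\]
Here $g=1$, $|\lambda-\sigma|=\beta$ and $\|S\|=\sqrt{1+\beta^2}$.
Thus~\eqref{eq:fine} is asymptotically an equality for every $\beta>0$. Letting
$\beta\to\infty$ shows that the right-hand side of~\eqref{eq:every} cannot be
multiplied by a constant less than one.

Finally, the factor $(b-a)/g$ in~\eqref{eq:headline} cannot be avoided by
using a different procedure.

\begin{proposition}\label{prop:lower}
Let $0<g<R$, $s\geq2$ and $n=2s+1$. Consider any deterministic procedure that
receives $K$, $AK$ and $\Lambda(A)$, and returns $s$ nonzero vectors
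$v_j\in\calK$. Then there are a basis $K$ and a Hermitian matrix $A$ with
$\Lambda(A)=\{0,\pm g,\pm R\}$ and a simple eigenpair $(0,x)$, such that
\[
\min_j\sin\angle(x,v_j)\geq\sqrt{1-\frac1s}\ \frac Rg\,\sin\angle(x,\calK)>0 .
\]
\end{proposition}
\begin{proof}
Let $[K,F,f]$ be unitary, where $K$ and $F$ have $s$ columns each. Put
$\ell=\sqrt{R^2-g^2}$. For a unit $c\in\IC^s$, define
\[
A=g\,(FK^*+KF^*)+\ell\,\bigl(f(Fc)^*+(Fc)f^*\bigr).
\]
The span of $Kc$, $Fc$ and $f$ is invariant, with eigenvalues $0$ and $\pm R$.
On its orthogonal complement the eigenvalues are $\pm g$. The unit null vector
is $x=(\ell Kc-gf)/R$, so $\sin\angle(x,\calK)=g/R$.

Since $AK=gF$, the output does not depend on $c$. Write it as $v_j=Kc_j$ with
unit $c_j$. As $|x^*v_j|\leq|c^*c_j|$, it suffices to find a unit $c$ with
$|c^*c_j|\leq1/\sqrt s$ for all $j$.

If the $c_j$ are linearly dependent, take $c$ orthogonal to all of them.
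Otherwise, let $y_j$ be the dual basis, so that $\|y_j\|\geq1$. Averaging over
signs shows that some $y=\sum_j\pm y_j$ has $\|y\|^2\geq s$. Since
$|y^*c_j|=1$, the vector $c=y/\|y\|$ has the required property.
\end{proof}

For these matrices, Corollary~\ref{cor:star} gives the constant $4R/g$. It is
therefore within a factor $4/\sqrt{1-1/s}$ of the best possible. We do not
determine the best constant exactly.

\section{Related work}\label{sec:related}

The bounds of Chen and Jia~\cite{ChenJia}, Jia~\cite{Jia} and Wu~\cite{Wu}
concern general matrices, for which complex shifts are natural. Of these, the
closest to Theorem~\ref{thm:vech} is~\cite[Theorem~3.2]{Wu}. It has the
form~\eqref{eq:vech}, with $\delta$ replaced by the separation of
$1/(\lambda-\sigma)$ from the compression of $S^{-1}$ to
$\calQ\cap(Sv)^\perp$. All these bounds contain a separation that depends on
$\calK$. A uniform separation is also assumed in the recent analysis of
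sketched harmonic extraction in~\cite{GPS}.

Theorem~\ref{thm:main} shows that no such assumption is needed when $A$ is
Hermitian and $\sigma$ is not real. For real shifts, convergence is deduced
in~\cite[Section~2]{Vech} under the proviso that only one harmonic Ritz value
approaches $\lambda$. Proposition~\ref{prop:real} shows that simplicity of
$\lambda$ does not replace this proviso.

Bounds in terms of the spectrum and $\angle(x,\calK)$ alone are known for
standard Ritz vectors at an end of the spectrum; Sleijpen, van den Eshof and
Smit~\cite{SES} give the optimal ones. There the constant is of order
$\sqrt{(b-a)/g}$, so the standard procedure has the better guarantee for an
extreme eigenvalue. A priori bounds for harmonic Ritz vectors with a real
shift are studied in~\cite{SE}.

Other procedures can avoid the separation assumption for a simple eigenvalue.
Refined Ritz vectors~\cite{JiaStewart} do so by solving a separate singular
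value problem for each approximate eigenvalue. Shao's randomized
Rayleigh--Ritz procedure~\cite{Shao} does so with a Gaussian test space, and it
also covers non-Hermitian and nonlinear problems. Its
bound~\cite[Theorem~2]{Shao} holds for sufficiently small angles with
probability at least $1-4p$. For Hermitian $A$, the leading constant is of
order $s\|A-\lambda I\|/(g\sqrt p)$, up to a logarithmic factor in $p$. In the
Hermitian case, \eqref{eq:headline} has no failure probability, no restriction
on the angle and no factor $s$. It also extends to clusters, as shown in the
next section.

Leaving the real axis to avoid spurious eigenvalues is an established idea in
spectral theory. The second order spectrum~\cite{Davies,LS,Boulton} consists
of the points $z$ at which $K^*(A-zI)^2K$ is singular. This is~\eqref{eq:pg}
under the constraint $\theta=\bar\sigma=z$, which makes the problem quadratic.
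Dissipative methods instead add a non-Hermitian perturbation to the operator;
see~\cite{Strauss}. Here the shift is fixed, the problem stays linear, and $A$
is not perturbed.

\section{Extension to multiple and clustered eigenvalues}\label{sec:mult}

Theorem~\ref{thm:main} says little if $g$ is small, and it does not cover
multiple eigenvalues. One remedy is to approximate the invariant subspace of a
whole group of eigenvalues. The following bound depends neither on the size of
the group nor on $s$.

\begin{theorem}\label{thm:cluster}
Let $\calX$ be the invariant subspace of a Hermitian matrix $A$ associated
with all its eigenvalues in a compact interval $J$, with $0<m=\dim\calX<n$.
Let $\sigma\notin\IR$ and $\dim\calK\geq m$. Then there is an $m$-dimensional
harmonic Ritz subspace $\calV$ such that
\begin{equation}\label{eq:cluster}
\sin\angle(\calX,\calV)\leq
\frac{2\,\kappa(S)\,\kappa(S_\calX)}{\beta\,\delta_A}\,
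\sin\angle(\calX,\calK),
\end{equation}
where
\begin{equation}\label{eq:deltaA}
\delta_A=\min_{\substack{\lambda\in\Lambda(A)\cap J\\
\lambda_j\in\Lambda(A)\setminus J}}
\left|\frac{\lambda_j-\lambda}{(\lambda-\sigma)(\lambda_j-\sigma)}\right| .
\end{equation}
For the shift~\eqref{eq:star}, the constant in~\eqref{eq:cluster} is at most
$4(b-a)/g$, where $g$ is the distance between $\Lambda(A)\cap J$ and
$\Lambda(A)\setminus J$.
\end{theorem}
\begin{proof}
The Schur form of $B^{-1}G$ provides a harmonic Ritz subspace of dimension
$m$. So we may assume that the right-hand side of~\eqref{eq:cluster} is less
than one.

Apply Lemma~\ref{lem:unitary} to $U=\zeta(A)$, the arc $\zeta(J)$ and
$\calQ=S\calK$. By~\eqref{eq:chord}, $h=\beta\delta_A$. By
Lemma~\ref{lem:angle},
\[
\eta\leq\|S\|\,\|S_\calX^{-1}\|\sin\angle(\calX,\calK).
\]
Since $\|S\|\|S_\calX^{-1}\|\leq\kappa(S)$, our assumption gives $\eta<h/2$.
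Let $\calW$ be the subspace from Lemma~\ref{lem:unitary}(b). By
Lemma~\ref{lem:cayley}, $\calV=S^{-1}\calW$ is a harmonic Ritz subspace.
Lemma~\ref{lem:angle} with $N=S^{-1}$ gives
\[
\sin\angle(\calX,\calV)\leq\|S^{-1}\|\,\|S_\calX\|\,\sqrt2\,\eta/h ,
\]
and~\eqref{eq:cluster} follows.

For the shift~\eqref{eq:star}, both condition numbers are at most $\sqrt2$,
and $1/(\beta\delta_A)\leq\|S\|^2/(\beta g)\leq(b-a)/g$.
\end{proof}

The quantity $\delta_A$ is the $\delta$ of Theorem~\ref{thm:vech} with
eigenvalues of $A$ in place of harmonic Ritz values. If $\calX$ is the
eigenspace of one multiple eigenvalue, then $\kappa(S_\calX)=1$. Because we
use the largest principal angle, \eqref{eq:cluster} controls every vector of
$\calX$.

A second remedy is to measure the residual instead of the angle. This needs no
gap, at the cost of a dependence on $s$. The trace inequality in the proof is
modelled on Clark's formula for the point masses of unitary rank-one
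perturbations of a restricted shift~\cite{Clark}.

\begin{theorem}\label{thm:nogap}
Let $(\lambda,x)$ be any eigenpair of a Hermitian matrix $A$. Let
$\sigma\notin\IR$ and $\angle(x,\calK)<\pi/2$. Then some harmonic Ritz pair
$(\theta,v)$, with $\|v\|=1$, satisfies both
\begin{align}
\|Av-\lambda v\|&\leq\sqrt s\ \frac{|\lambda-\sigma|\,\|S\|}{\beta}\,
\tan\angle(x,\calK),\label{eq:res}\\
|\theta-\lambda|&\leq s\,\frac{\|S\|^2}{\beta}\,\tan^2\angle(x,\calK).
\label{eq:val}
\end{align}
\end{theorem}
\begin{proof}
If $\lambda$ is a harmonic Ritz value, then both left-hand sides vanish for
that pair, by~\eqref{eq:p2}. Assume that it is not.

Let $\|x\|=1$ and $U=\zeta(A)/\zeta(\lambda)$, so that $x^*U=x^*$. Let $Q$ be
an orthonormal basis of $\calQ=S\calK$, and put $C=Q^*UQ$. The eigenvalues of
$C$ are $\tau_j=\zeta(\theta_j)/\zeta(\lambda)\neq1$. Let $H$ be the Hermitian
part of $(I+C)(I-C)^{-1}$. For any $y\in\IC^s$, put $z=(I-C)^{-1}y$ and
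$r=UQz-QCz$. Then $r\perp\calQ$ and
\[
y^*Hy=\|z\|^2-\|Cz\|^2=\|r\|^2 .
\]
In particular, $H$ is positive semidefinite.

Now take $y=Q^*x$, and let $\phi=\angle(x,\calQ)$. Since $S$ preserves
$x^\perp$,
\begin{equation}\label{eq:tan}
\tan\phi\leq\frac{\|S\|}{|\lambda-\sigma|}\tan\angle(x,\calK)<\infty .
\end{equation}
We have $x^*r=y^*(I-C)z=\|y\|^2=\cos^2\phi$. By~\eqref{eq:basic},
$\cos^2\phi\leq\|r\|\sin\phi$. Hence $\phi>0$ and
$y^*Hy\geq\|y\|^2\cot^2\phi$. Consequently,
\[
\sum_{j=1}^s\frac{1-|\tau_j|^2}{|1-\tau_j|^2}=\operatorname{trace}H
\geq\cot^2\phi .
\]
As $|\tau_j|\leq1$, we have
$1-|\tau_j|^2=4\beta|\im\theta_j|/|\theta_j-\sigma|^2$.
Using~\eqref{eq:chord} and~\eqref{eq:tan}, we obtain
\begin{equation}\label{eq:sum}
\sum_{j=1}^s\frac{|\im\theta_j|}{|\theta_j-\lambda|^2}
\geq\frac{\beta}{\|S\|^2}\cot^2\angle(x,\calK).
\end{equation}

Let $M$ be the largest term of this sum, and let $(\theta,v)$ be a
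corresponding pair. Then $M$ is at least $1/s$ times the right-hand side
of~\eqref{eq:sum}. Since $M\leq1/|\theta-\lambda|$, we get~\eqref{eq:val}. In
the notation of Lemma~\ref{lem:pair}, relations~\eqref{eq:p1}, $\nu\leq d$
and~\eqref{eq:p2} give
\[
Md^2\leq\frac{\beta d^4}{|\rho-\sigma|^2|\theta-\lambda|^2}
\leq\frac{|\lambda-\sigma|^2}{\beta},
\]
which proves~\eqref{eq:res}.
\end{proof}

The factor $\sqrt s$ in~\eqref{eq:res} cannot be replaced by a smaller one
that is valid for all non-real shifts. To see this, let $A=\diag(0,I_s,-I_s)$
have the unit null vector $x$. Let $w_j$ be a unit combination of the $j$th
coordinate vectors of the two nonzero blocks, chosen so that the numbers
$w_j^*Aw_j$ are distinct. Let $K$ have the columns $k_j=x+tw_j$, with $t>0$.
Then $\tan\angle(x,\calK)=t/\sqrt s$.

As $\sigma=i\beta\to0$, the matrix $G^{-1}B$ tends to $\diag(w_j^*Aw_j)$, so
the harmonic Ritz vectors tend in direction to the $k_j$. For each of them,
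the left-hand side of~\eqref{eq:res} tends to $t/\sqrt{1+t^2}$, while the
right-hand side tends to $t$. The ratio of these limits tends to one as
$t\to0$.

\section{Non-real shifts for $T$-harmonic Ritz vectors}\label{sec:tharm}

Let $T$ be a Hermitian positive definite preconditioner. The $T$-harmonic
procedure of Vecharynski and Knyazev~\cite{VK} imposes~\eqref{eq:pg} in the
$T$-inner product. Its pairs and subspaces are defined as before, with
$G=(SK)^*TSK$ and $B=(SK)^*TK$. As in~\cite{Vech}, we treat only the case
$TA=AT$.

\begin{theorem}\label{thm:T}
Under the assumptions of Theorem~\ref{thm:cluster}, let $T$ be Hermitian
positive definite with $TA=AT$, and put $N=T^{1/2}S$. Then there is an
$m$-dimensional $T$-harmonic Ritz subspace $\calV$ such that
\begin{equation}\label{eq:T}
\sin\angle(\calX,\calV)\leq
\frac{2\,\kappa(N)\,\kappa(N_\calX)}{\beta\,\delta_A}\,
\sin\angle(\calX,\calK),
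\end{equation}
with $\delta_A$ given by~\eqref{eq:deltaA}.
\end{theorem}
\begin{proof}
Since $T^{1/2}$ commutes with $S$, the matrices $G$ and $B$ are those
of~\eqref{eq:hrr} for the basis $T^{1/2}K$. By Lemma~\ref{lem:cayley}, $\calV$
is a $T$-harmonic Ritz subspace if and only if $N\calV$ is a Ritz subspace of
$\zeta(A)$ with respect to $N\calK$. Moreover, $N\calX=\calX$, because $\calX$
is a spectral subspace of $A$. The proof of~\eqref{eq:cluster} now applies
with $N$ in place of $S$ and with the same $h=\beta\delta_A$.
\end{proof}

For a simple eigenvalue $\lambda$ with gap $g$, we have $\kappa(N_\calX)=1$ and
\[
\frac1{\beta\delta_A}\leq\frac{|\lambda-\sigma|}{\beta}
\left(1+\frac{|\lambda-\sigma|}{g}\right).
\]
If $\beta=g$ and $|\re\sigma-\lambda|\leq g$, then the constant
in~\eqref{eq:T} is at most $(4+2\sqrt2)\,\kappa(N)$.

The two ideal preconditioners discussed in~\cite{Vech} become $(S^*S)^{-1/2}$
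and $(S^*S)^{-1}$, where $S^*S=(A-(\re\sigma)I)^2+\beta^2I$. They give
$\kappa(N)=\kappa(S)^{1/2}$ and $\kappa(N)=1$, respectively. This does not
conflict with Proposition~\ref{prop:lower}, since $T$ carries information
about $A$ that is absent from $K$ and $AK$.

\end{document}
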